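# Minimum Sparsity of Integer Formulations: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a two-paragraph proof that a non-empty set $X \subsetneq \{0,1\}^n$ has an integer formulation with at most $s$ non-zeros per row if and only if every binary point outside $X$ lies in a face of the cube that avoids $X$ and has dimension at least $n-s$. This is a corrected form of the main theorem of Hojny, Lüthen, and Pfetsch. Their formula refers to a face covering that they assert to be unique, and we recover it whenever this covering is unique. For general $X$, we show that both the uniqueness assertion and the formula are false, already for $n=5$.

## 1 Introduction

Let $X \subsetneq \{0,1\}^n$ be non-empty. An *integer formulation* of $X$ is a finite real system $Ax \le b$ whose set of integer solutions is $X$. It is *$s$-sparse* if no row of $A$ has more than $s$ non-zero entries. The least $s$ for which such a formulation exists is the *minimum sparsity* $\sigma(X)$.

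The main theorem of Hojny, Lüthen, and Pfetsch [5, Theorem 8] states that

$$\sigma(X) = n - \operatorname{micb}(X). \tag{1}$$

They define $\operatorname{micb}(X)$ as the least dimension occurring in the "unique maximal irredundant infeasible face covering" of $X$. Using [5, Lemma 5], which asserts this uniqueness, they identify it with the least dimension of an inclusion-maximal face of $[0,1]^n$ that avoids $X$.

**Equation (1) cannot be proved for all $X$, because it is false in general** (Example 4). We prove instead an exact characterization that holds for every non-empty $X \subsetneq \{0,1\}^n$ (Theorem 2). It implies (1) whenever the covering is unique, that is, whenever the original definition of $\operatorname{micb}(X)$ applies. It also determines precisely which sets satisfy (1) (Corollary 3).

The argument in [5] rests on three lemmas, among them an induction on joins of faces. The proof below needs no lemma. It starts from an infeasible point and fixes the variables of one row that this point violates.

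The ingredients have earlier sources. That variables with zero coefficient can be changed freely is used in [5, Lemma 1] for the neighbors of a point, and we apply it to a whole face. The inequalities (2) below are canonical cuts of Balas and Jeroslow [1] and also appear in [5, Lemma 7]. Rewriting 0/1-programs by such clauses goes back to Granot and Hammer [3]. In Boolean terms, Theorem 2 says that $\sigma(X)$ is the 0-certificate complexity of the indicator function of $X$. This quantity is well known to be the least width of a conjunctive normal form, see, e.g., Haviv and Parnas [4, Section 2.3], and our proof carries the standard argument for that fact over to linear inequalities. Example 4 and Corollary 6 reflect the known behavior of minimal versus minimum certificates for general and for monotone functions, see, e.g., Blanc et al. [2, Section 4.2]. None of these results is assumed in our proofs. We know of no other proof or earlier correction of the characterization in [5].

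**Assumptions** We always assume $\varnothing \ne X \subsetneq \{0,1\}^n$, as in [5]. We write $\overline{X} := \{0,1\}^n \setminus X$ and $[n] := \{1,\dots,n\}$. A *face* is a non-empty face of $[0,1]^n$.

## 2 Characterization of Minimum Sparsity

The faces containing a point $\bar{x} \in \{0,1\}^n$ are the sets

$$F(\bar{x},S) := \{x \in [0,1]^n : x_i = \bar{x}_i \text{ for all } i \in S\}, \qquad S \subseteq [n],$$

and $\dim F(\bar{x},S) = n - |S|$.

**Definition 1.** A face is *infeasible* if it is disjoint from $X$. It is *maximally infeasible* if, in addition, no other infeasible face contains it.

**Theorem 2.** *A non-empty set $X \subsetneq \{0,1\}^n$ has an $s$-sparse integer formulation if and only if every $\bar{x} \in \overline{X}$ lies in an infeasible face of dimension at least $n-s$. Equivalently,*

$$\sigma(X) = n - \min_{\bar{x} \in \overline{X}}\ \max\{\dim F : F \text{ is an infeasible face with } \bar{x} \in F\}.$$

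*Proof.* Take an $s$-sparse integer formulation and a point $\bar{x} \in \overline{X}$. Some row $a^\top x \le \beta$ is violated by $\bar{x}$. Put $S := \{i : a_i \neq 0\}$. Every $x \in F(\bar{x},S)$ satisfies $a^\top x = a^\top \bar{x} > \beta$. So this face is infeasible, and its dimension is $n - |S| \ge n-s$.

Conversely, choose for each $\bar{x} \in \overline{X}$ an infeasible face $F(\bar{x},S)$ with $|S| \le s$. Since $X \ne \varnothing$, we have $S \neq \varnothing$ and thus $s \ge 1$. Impose the inequality

$$\sum_{i \in S:\ \bar{x}_i = 0} x_i + \sum_{i \in S:\ \bar{x}_i = 1} (1-x_i) \ge 1. \tag{2}$$

A binary point violates (2) exactly if it lies in $F(\bar{x},S)$. Hence (2) holds on $X$ and cuts off $\bar{x}$. These inequalities and the bounds $0 \le x_i \le 1$ form an $s$-sparse integer formulation of $X$. □

The formulation constructed in the proof has left-hand side coefficients in $\{0,\pm 1\}$, so we also obtain [5, Remark 9].

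## 3 Tightness of the Covering Bound

To compare Theorem 2 with (1), we recall the terminology of [5]. An *infeasible face covering* is a family $\mathcal{F}$ of infeasible faces whose union contains $\overline{X}$. It is *maximal* if every infeasible face that properly contains a member of $\mathcal{F}$ is itself a member. It is *irredundant* if no member properly contains another.

Let $\mathcal{M}$ be the family of all maximally infeasible faces. Every infeasible face, and in particular every point of $\overline{X}$, lies in a member of $\mathcal{M}$, so $\mathcal{M}$ is a covering. Every covering $\mathcal{F} \subseteq \mathcal{M}$ is maximal and irredundant, because no infeasible face properly contains one of its members. Thus, if there is only one maximal irredundant covering, it is $\mathcal{M}$. In agreement with [5], we set

$$\operatorname{micb}(X) := \min\{\dim F : F \in \mathcal{M}\}.$$

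**Corollary 3.** *Let $X \subsetneq \{0,1\}^n$ be non-empty.*

*(a) We have $\sigma(X) \le n - \operatorname{micb}(X)$. Equality holds if and only if some point of $\overline{X}$ lies in no infeasible face of dimension greater than $\operatorname{micb}(X)$.*

*(b) If $X$ has a unique maximal irredundant infeasible face covering, then $\sigma(X) = n - \operatorname{micb}(X)$.*

*Proof.* Let $d := \operatorname{micb}(X)$. Since $\mathcal{M}$ covers $\overline{X}$, Theorem 2 with $s = n-d$ gives the inequality in (a). With $s = n-d-1$, it gives the criterion for equality.

If equality fails, then by (a) the members of $\mathcal{M}$ of dimension greater than $d$ still cover $\overline{X}$. They form a maximal irredundant covering different from $\mathcal{M}$, which proves (b). □

The hypothesis in (b) cannot be dropped, and the gap in (a) can be arbitrarily large. The following example uses the familiar splitting of a long clause into a chain of short ones.

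**Example 4.** Let $k \ge 2$ and $n = 2k+1$. Let $X_k$ consist of the binary points $(x_1,\dots,x_k,y_0,\dots,y_k)$ with

$$y_i \le y_{i-1} + x_i, \qquad i \in [k]. \tag{3}$$

Together with the variable bounds, this system shows $\sigma(X_k) \le 3$. Summing (3) gives $y_k \le y_0 + x_1 + \dots + x_k$, so the face

$$F := \{(x,y) \in [0,1]^n : x_1 = \dots = x_k = 0,\ y_0 = 0,\ y_k = 1\}$$

is infeasible. Dropping any one of its $k+2$ equations admits a point of $X_k$:

- without $y_k = 1$, take $x = 0$ and $y = 0$;
- without $y_0 = 0$, take $x = 0$ and $y = (1,\dots,1)$;
- without $x_j = 0$, take the $j$-th unit vector for $x$, and set $y_i = 1$ exactly for $i \ge j$.

Hence $F$ is maximally infeasible, and

$$n - \operatorname{micb}(X_k) \ \ge\ n - \dim F \ =\ k+2 \ >\ 3 \ \ge\ \sigma(X_k).$$

For $k=2$, this refutes (1) with five variables.

**Remark 5.** The example also locates the error in [5]. The binary points violating the $i$-th row of (3) are the vertices of the face $G_i$ given by $y_i = 1$ and $y_{i-1} = x_i = 0$. The three points listed above, with $j=i$, show that $G_i$ is maximally infeasible. Therefore $\{G_1,\dots,G_k\}$ and $\{G_1,\dots,G_k,F\}$ are two different maximal irredundant coverings, contrary to [5, Lemma 5]. The faulty step in the proof of that lemma is the claim that a maximal covering contains every maximally infeasible face. Likewise, a formulation need not cut off such a face with a single row. Here the rows of (3) jointly cut off all vertices of $F$, but no row does so alone.

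Equation (1) does hold for monotone sets, which include knapsack sets with non-negative weights and the independent sets of a matroid.

**Corollary 6.** *If the non-empty set $X \subsetneq \{0,1\}^n$ is closed downwards or closed upwards in $\{0,1\}^n$, then $\sigma(X) = n - \operatorname{micb}(X)$.*

*Proof.* Complementing all variables preserves both sides, so we may assume that $X$ is closed downwards. Let $F \in \mathcal{M}$ have dimension $\operatorname{micb}(X)$, and let $\bar{x}$ be its componentwise smallest vertex. Consider any infeasible face $G$ containing $\bar{x}$, and let $z \le \bar{x}$ be its smallest vertex. Since $z \notin X$, the face $U := \{x \in [0,1]^n : x \ge z\}$ is infeasible. It contains both $F$ and $G$. Maximality of $F$ gives $U = F$, so $G \subseteq F$. Now Corollary 3(a) applies to $\bar{x}$. □

## 4 Conclusion and Outlook

The minimum sparsity of a non-empty set $X \subsetneq \{0,1\}^n$ is found by taking a largest infeasible face through each infeasible point and then passing to the worst point. The number $n - \operatorname{micb}(X)$ is an upper bound. It is attained if the maximal irredundant covering is unique or if $X$ is monotone, but not in general.

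Lower bounds for other sets should therefore be based on Theorem 2. The treatment of the traveling salesman problem in [5, Theorem 10] already works with smallest certificates of individual infeasible points, so Theorem 2 is the characterization that it needs. We make no claim about the remaining steps of the applications in [5].
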